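\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\df}{df}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Collaborative Linear Prediction under Random Covariate Mismatch and Arbitrary Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

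\begin{document}
\maketitle

\begin{abstract}
Centers that train a model together may differ both in the features they record and in the populations they serve. We study linear prediction when each of $K$ centers records each of $d$ features independently with a known probability $\tau$. The centers have arbitrary and unrelated distributions, with bounded outcomes and finite second moments. We construct an impute-then-regress predictor that runs in polynomial time for each test point and needs a single transmission of local second moments. When the ridge leverage scores of the features are below $\tau$ divided by logarithmic factors, it attains the risk bound of Ridge regression on the pooled \emph{complete} data, with the variance term multiplied by $1/\tau$ and logarithmic factors. The bound does not depend on $K$. Without the leverage condition, it holds with an extra penalty on the part of each feature that the others do not explain. We also allow center-specific coefficients, and we show that the rate, including the factor $1/\tau$, is minimax up to logarithms on a class of low-rank problems with covariate shift. On an explicit example, local learning and zero imputation are both slower by a factor $K$, up to logarithms.
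\end{abstract}

\section{Introduction}

Hospitals or laboratories that pool their information differ in two ways: they record different variables, and they observe different populations. \citet{ayme2026} call the first difference \emph{covariate mismatch} and analyze it in the absence of the second. Their sharpest guarantee concerns Ridge regression after an imputation built from the true second-moment matrix $\Sigma$. Its variance is of order $d_\lambda/n$, where $d_\lambda$ is the effective dimension and $n$ the total sample size, whatever the number of centers. For zero imputation, which does not require $\Sigma$, their bias bound does not vanish with the penalty and their variance bound is that of local learning. They single out provable gains from collaboration under covariate and outcome shifts as a central open question.

The obstacle is that an imputation rule learned in one population need not be valid in another, so some model relating the populations seems necessary. We show that none is needed when the feature sets follow the Bernoulli model of \citet{ayme2026} and the features are strongly correlated, which is the high-dimensional regime that motivates their work. The reason is a dichotomy. If a direction of variation is spread over many centers, then the centers that record a given feature are a representative sample for this direction, and imputation is safe. If it is concentrated on a few centers, these centers can learn it separately at little cost. Our procedure separates the two cases from the data.

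\medskip\noindent\textbf{Our Contributions.} The results below assume Bernoulli feature sets with known density $\tau$, a bounded outcome and finite second moments. Risks are averaged over the feature sets.
\begin{itemize}[leftmargin=*]
\item \textbf{An oracle inequality under arbitrary shift.} In Section~\ref{sec:itr}, we construct a predictor that competes with complete-data Ridge regression for all distributions of the centers (Theorem~\ref{thm:main}). Up to logarithms, its variance term is $(1+d_\lambda)/(\tau n)$, and each coefficient is further penalized by $1/\tau$ times the \emph{unique variance} of its feature. It needs only an upper bound on $\|\Sigma\|$, which enters through a logarithm.
\item \textbf{The oracle rate without the oracle.} When the features have small leverage scores, this further penalty is negligible (Corollary~\ref{cor:red}). The bound previously obtained with known $\Sigma$ and identical centers then holds with neither, up to $1/\tau$ and logarithms. Under the same condition, Theorem~\ref{thm:pers} allows center-specific coefficients.
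\item \textbf{Optimality.} In Section~\ref{sec:comp}, we determine the minimax rate $p/(\tau n)$, up to logarithms, on a class of rank-$p$ problems with covariate shift and at least $p/\tau$ centers. The leverage threshold is also optimal up to one logarithm.
\item \textbf{Separation from standard methods.} We give a problem on which local Ridge and zero-imputed Ridge have excess risk at least $K/(100n)$ for every choice of penalty, while ours is $O(\log^4(nd)/n)$.
\end{itemize}

\noindent\textbf{Related Work.}
Pattern-by-pattern regression tolerates shifts, but pays separately for each frequent pattern \citep{ayme2022}. \citet{cheng2023} and \citet{risebrow2026} obtain optimal or near-optimal estimators of a linear model from blockwise-missing data when all sources share one distribution. For entrywise missingness and Gaussian features of rank $p$, the bound for zero imputation contains a term of order $p/(\tau d)$ and a slow term in $n^{-1/2}$ \citep{ayme2024}; see also \citet{ayme2023}. The bounds of \citet{agarwal2019} for principal component regression depend on a spectral gap and do not vanish as $n\to\infty$ with $d$ fixed. Work that combines blockwise missingness with heterogeneity models the link between sources, through aligned conditional laws \citep{li2024}, label shift \citep{wang2026} or shared representations \citep{sui2025,liu2026}. We know of no earlier distribution-free guarantee at the pooled effective-dimension rate under mismatch and arbitrary shift.

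The closest algorithm is the partial matrix completion method of \citet{kelner2023}. We borrow its outline: use fresh observations in each round, set aside heavy rows and columns, and add the leading singular components of the rescaled residual. That method samples entries independently and controls the Frobenius error on a large submatrix. Here all the rows of a center share one mask, there may be only a few centers, and prediction requires a bound for each linear combination of the features. Our balancing step is a block version of the leverage reweighting of \citet{cohen2015}. Our correction step is augmented inverse probability weighting \citep{robins1994}. Chained equations \citep{vanbuuren2011} with center effects are used in practice for systematically missing variables \citep{resche2018}. The final leave-one-out argument follows \citet{forster2002} and \citet{mourtada2023}. The main new steps are the feature-wise error recursion of Lemma~\ref{lem:rec} and the self-normalized spectral bound of Lemma~\ref{lem:spec}.

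\medskip\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|v\|_W^2=v^\top Wv$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. For $T\succeq0$, let $\df(T)=\Tr(T(I+T)^{-1})$. The map $T_m$ truncates a real number to $[-m,m]$. The letters $c,C$ denote positive universal constants.

\section{Background}\label{sec:setting}

Center $k\in[K]$ has weight $\rho_k$ and its own distribution $\mathcal P_k$ on $\R^d\times\R$. An observation $(H,X,Y)$ satisfies $\Pb(H=k)=\rho_k$, and $(X,Y)$ has law $\mathcal P_k$ given $H=k$. Center $k$ records only the features in $\obs(k)\subset[d]$. We observe $(H_i,X_{i,\obs(H_i)},Y_i)$ for $n$ independent observations. We set $N=n+1$ and use the index $N$ for an independent test point.

\begin{assumption}[Bernoulli feature sets]\label{ass:bern}
The distributions $\mathcal P_k$ and the weights $\rho_k$ are fixed. The indicators $\ind\{j\in\obs(k)\}$, for $j\in[d]$ and $k\in[K]$, are i.i.d.\ Bernoulli with known parameter $\tau\in(0,1]$, and are independent of the observations.
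\end{assumption}

\begin{assumption}[Bounded outcome]\label{ass:bound}
$|Y|\le m$ almost surely for a known $m$, and $\E\|X\|^2<\infty$.
\end{assumption}

Assumption~\ref{ass:bern} is the typical-case model of \citet{ayme2026}. We drop their assumption that $H$ is independent of $(X,Y)$. In particular, the dependence between missing and recorded features may change freely from one center to another.

The risk of a predictor is $R(f)=\E[(Y-f(X_{\obs(H)},H))^2]$. In $\E R(\widehat f)$, the expectation covers the training sample, the feature sets and any internal randomization. Our benchmark uses \emph{all} the features:
\[
R^\circ(\theta)=\sum_{k=1}^K\rho_kR_k^\circ(\theta),\qquad R^\circ_k(\theta)=\E[(Y-\theta^\top X)^2\mid H=k].
\]
Let $\Sigma^{(k)}=\E[XX^\top\mid H=k]$, $\Sigma=\sum_k\rho_k\Sigma^{(k)}$ and $d_\lambda=\df(\Sigma/\lambda)$. If no feature were missing, truncated Ridge regression on the pooled sample would have expected risk at most
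\begin{equation}\label{eq:complete}
\inf_\theta\big\{R^\circ(\theta)+\lambda\|\theta\|^2\big\}+\frac{8m^2d_\lambda}{n}
\end{equation}
\citep{mourtada2023}.

\subsection{Unique variance and redundancy}

Fix a penalty $\lambda>0$ and an integer $L\ge1$ such that $2^L\ge1+\|\Sigma\|/\lambda$. For normalized features, $L=\lceil\log_2(1+d/\lambda)\rceil$ is always valid. Set
\[
\nu=\frac{\tau}{960\,L\log N}.
\]
We define the \emph{unique variances} $u_1,\dots,u_d$ as the smallest nonnegative solution of
\begin{equation}\label{eq:u}
u_j=\inf_{\beta\in\R^d}\Big\{\E\big[(X_j-\beta^\top X)^2\big]+\sum_{l=1}^d\Big(\lambda+\frac{u_l}{\nu}\Big)\beta_l^2\Big\},\qquad j\in[d].
\end{equation}
Thus $u_j$ is the cost of reconstructing feature $j$, when it is expensive to rely on features that are themselves hard to reconstruct. These numbers appear only in the analysis.

For $\mathcal J\subset[d]$, let $\Sigma_{\mathcal J}$ be the corresponding principal submatrix. Its ridge leverage scores \citep{alaoui2015} are $\ell_j^{\mathcal J}=[\Sigma_{\mathcal J}(\Sigma_{\mathcal J}+\lambda I)^{-1}]_{jj}$. We call $\mathcal J$ \emph{redundant} if $\ell_j^{\mathcal J}\le\nu/2$ for all $j\in\mathcal J$.

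\begin{proposition}\label{prop:u}
The system \eqref{eq:u} has a smallest nonnegative solution, and
\[
2^{-L}\Sigma_{jj}\le u_j\le\Sigma_{jj},\qquad \sum_{j=1}^d\frac{u_j}{\lambda+u_j/\nu}\le d_\lambda .
\]
If $\mathcal J$ is redundant, then $u_j\le2\lambda\ell_j^{\mathcal J}\le\lambda\nu$ for all $j\in\mathcal J$.
\end{proposition}

Proposition~\ref{prop:u} is proved in Appendix~\ref{app:u}. The leverage scores of $[d]$ sum to $d_\lambda$. When they are of comparable size, $[d]$ is therefore redundant as soon as $\tau d$, the mean number of features of a center, exceeds $d_\lambda$ by logarithmic factors. It is also redundant if every feature occurs in at least $2/\nu$ identical copies, since $s$ copies have leverage at most $1/s$. The condition involves the pooled matrix $\Sigma$ only.

\medskip\noindent\textbf{Objective.} We want to approach the bound \eqref{eq:complete} from the incomplete data, uniformly over $K$, the weights $\rho_k$ and the distributions $\mathcal P_k$.

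\section{Impute-then-Regress under Distribution Shift}\label{sec:itr}

As with the exchangeable imputations of \citet{ayme2026}, we process the covariates of the test point together with those of the training sample. The imputation uses no outcome.

\subsection{Balanced Chained Imputation}

Let $A\in\R^{N\times d}$ have rows $X_i^\top/\sqrt N$ and columns $a_j$, so that $\E[A^\top A]=\Sigma$. Let $J_k$ be the diagonal projector on the rows of center $k$, and let $\bd(T)=\sum_kJ_kTJ_k$. We call $T$ block-diagonal if $T=\bd(T)$. The procedure has $L$ rounds, with parameters
\[
q=\frac{\tau}{2L},\qquad \kappa=20\log N,\qquad g=\log(LNd),\qquad \varepsilon=\frac{q}{16g},\qquad \lambda_t=\frac{2^{L-t}\lambda}{6\kappa}.
\]
Note that $\nu=q/(24\kappa)$.

\medskip\noindent\textbf{Splitting the feature sets.} We attach $2L$ binary variables to each pair $(k,j)$. If $j\in\obs(k)$, then with probability $(1-(1-q)^{2L})/\tau\le1$ we draw them as i.i.d.\ Bernoulli$(q)$ variables conditioned on not all being zero. In all other cases they are zero. Under Assumption~\ref{ass:bern}, these $2LKd$ variables are i.i.d.\ Bernoulli$(q)$. Each round uses two new variables $\xi_{kj},\xi'_{kj}$ per pair, through the projectors
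\[
D_j=\sum_k\xi_{kj}J_k,\qquad D_j'=\sum_k\xi'_{kj}J_k .
\]
The vectors $D_ja_j$ and $D_j'a_j$ contain only recorded entries.

\medskip\noindent\textbf{The rounds.} We maintain a matrix of regressors $\Phi\in\R^{N\times d}$ and a block-diagonal matrix $B\succeq I_N$. The matrix $B-I_N$ plays the role of a covariance of center effects. Start from $\Phi=0$ and $B=I_N$, and repeat the following steps for $t=1,\dots,L$.
\begin{enumerate}[leftmargin=*]
\item \emph{Balance the centers.} Increase $B$ by the iteration of Lemma~\ref{lem:bal}. With $W=B^{-1}$ and $G=I+\Phi^\top W\Phi$, this ensures that
\begin{equation}\label{eq:bal}
\Phi^\top J_kW\Phi\preceq\varepsilon G\qquad\text{for all }k.
\end{equation}
\item \emph{Regress each feature.} Let $G_j=I+q^{-1}\Phi^\top D_jW\Phi$. If $G_j\succeq G/2$ fails for some $j$, stop and predict $0$. Otherwise let $\widehat A$ have columns $\widehat a_j=q^{-1}\Phi G_j^{-1}\Phi^\top WD_ja_j$.
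\item \emph{Correct.} Let $Z$ have columns $z_j=q^{-1}D_j'(a_j-\widehat a_j)$.
\item \emph{Update, if $t<L$.} Let $\Pi=\diag(\pi_j)$ with $\pi_j=\lambda_t+\|z_j\|_W^2$. Set, in this order,
\[
B\leftarrow B+\frac2\kappa\bd(Z\Pi^{-1}Z^\top),\qquad
\check Z=B^{1/2}\big[B^{-1/2}Z\Pi^{-1/2}\big]_{>\sqrt\kappa}\,\Pi^{1/2},\qquad
\Phi\leftarrow\frac{\widehat A+\check Z}{\sqrt{\kappa\lambda_t}},
\]
where $[\,\cdot\,]_{>s}$ keeps the singular components with singular value larger than $s$.
\end{enumerate}
The output is the last matrix $B$ and the imputed design $\widetilde A=\widehat A+Z$. This imputation also alters the recorded entries, so that each column is conditionally unbiased for the true one.

Step~1 implements the dichotomy described in the introduction. Any direction in which one center holds more than a share $\varepsilon$ of the variation is moved into the effect of that center. After this, the regressions of Step~2 generalize from a random subset of centers to all of them.

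\subsection{Ridge Regression with Center Effects}

For a second penalty $\mu\in[\lambda,\infty]$, define the prediction at the test point by
\begin{equation}\label{eq:pred}
\Omega=\Big(B+\frac{\widetilde A\widetilde A^\top}{\lambda}+\frac{\bd(\widetilde A\widetilde A^\top)}{\mu}\Big)^{-1},\qquad
\widehat f_{\lambda,\mu}=T_m\Big(-\sum_{i=1}^n\frac{\Omega_{Ni}}{\Omega_{NN}}Y_i\Big).
\end{equation}
This is truncated kernel Ridge regression with Gram matrix $\Omega^{-1}-I$. It combines the center effects, a shared coefficient vector, and center-specific deviations penalized as in \citet{evgeniou2004}. We write $\widehat f_\lambda$ when $\mu=\infty$, and we set
\[
V_n=\frac{m^2L^3\log(LNd)}{\tau}\cdot\frac{1+d_\lambda}{n}.
\]

\begin{theorem}[Oracle inequality under arbitrary shift]\label{thm:main}
Grant Assumptions~\ref{ass:bern} and~\ref{ass:bound}. Let $\lambda>0$ and let $L\ge1$ satisfy $2^L\ge1+\|\Sigma\|/\lambda$. For all $n$, $d$, $K$, $(\rho_k)$ and $(\mathcal P_k)$,
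\[
\E R(\widehat f_\lambda)\le\inf_{\theta\in\R^d}\Big\{R^\circ(\theta)+\lambda\|\theta\|^2+\frac{8L}{\tau}\sum_{j=1}^du_j\theta_j^2\Big\}+CV_n .
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:itr}. For comparison, zero imputation induces the penalty $\frac{1-\tau}{\tau}\sum_j\Sigma_{jj}\theta_j^2$ \citep{ayme2023,ayme2026}. Here the total variance $\Sigma_{jj}$ is replaced by the unique variance $u_j$, and the variance term is free of $K$. The system \eqref{eq:u} arises because the imputation error of a feature in one round acts as a penalty on its use in the next round.

\begin{corollary}[Redundant features]\label{cor:red}
In the setting of Theorem~\ref{thm:main}, if $[d]$ is redundant, then
\[
\E R(\widehat f_\lambda)\le\inf_{\theta\in\R^d}\big\{R^\circ(\theta)+2\lambda\|\theta\|^2\big\}+CV_n .
\]
In general, this bound holds with the infimum restricted to the vectors $\theta$ supported on some redundant set.
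\end{corollary}

This is the complete-data bound \eqref{eq:complete}, up to $1/\tau$ and logarithms. When the centers are identical, $\inf_\theta R^\circ(\theta)$ is at most the optimal center-wise linear risk. The corollary then recovers, up to the same factors, the guarantee that \citet{ayme2026} prove for imputation with known $\Sigma$.

Theorem~\ref{thm:main} allows any outcome shift, but a single coefficient vector can then be a weak benchmark. The next result lets each center depart from it.

\begin{theorem}[Center-specific coefficients]\label{thm:pers}
In the setting of Theorem~\ref{thm:main}, suppose that $[d]$ is redundant, and let $\lambda\le\mu<\infty$. Then
\begin{align*}
\E R(\widehat f_{\lambda,\mu})\le{}&\inf_{\theta,\delta_1,\dots,\delta_K}\Big\{\sum_{k=1}^K\rho_kR_k^\circ(\theta+\delta_k)+2\lambda\|\theta\|^2+2\mu\sum_{k=1}^K\|\delta_k\|^2\Big\}\\
&+\frac{8m^2}{n}\sum_{k=1}^K\df\big(\rho_k\Sigma^{(k)}/\mu\big)+CV_n .
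\end{align*}
\end{theorem}

The shared vector is learned at the pooled rate. The sum of local effective dimensions is paid only at the penalty $\mu$, which can be large when the deviations are small.

\begin{remark}
The bounds hold for $K\gg n$, where the test point may come from a center with no training data. The proofs also apply unchanged when each observation is its own center, which is entrywise Bernoulli missingness. Known unequal recording probabilities $\tau_{kj}\ge\tau$ reduce to Assumption~\ref{ass:bern} by thinning.
\end{remark}

\subsection{Federated Implementation}

\begin{proposition}\label{prop:fed}
The prediction \eqref{eq:pred} depends on the training data of center $k$ only through its sample size and the empirical second-moment matrix of $(X_{\obs(k)},Y)$. It requires $O\big(Ld\log(2+\|A\|_F^2/(q\lambda))\big)$ products, inversions and spectral decompositions of matrices of size at most $\max(N,d)$, up to a factor $\log(2/q)$.
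\end{proposition}

Each center therefore sends essentially the same single message as for the plug-in method of \citet{ayme2026}. However, the party that predicts needs the $K$ messages separately, and it reruns the computation for each test point.

\section{Theoretical Comparison of Methods}\label{sec:comp}

In this section $\E[Y\mid X,H]=\theta_\star^\top X$, and the excess risk is $\E R(\widehat f)-R^\circ(\theta_\star)$. The proofs are in Appendix~\ref{app:comp}.

\subsection{Local Learning and Naive Imputation}

Local learning fits a truncated Ridge regression in each center. Naive imputation fits one truncated Ridge regression to the pooled zero-imputed data.

\begin{proposition}\label{prop:sep}
Let $\tau=1/2$, $2\le K\le n$ and $\rho_k=1/K$, and let $d\ge\max(64K^2,C\log^2n)$ be even. There is a distribution, common to all centers, with $m=2$ and $\rank\Sigma=2$, for which the following holds under Assumption~\ref{ass:bern}.
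\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Local learning and naive imputation have excess risk at least $K/(100n)$ for all penalties, including data-dependent ones.
\item For suitable $\lambda$ and $L$, the predictor $\widehat f_\lambda$ has excess risk at most $C\log^4(nd)/n$.
\end{enumerate}
\end{proposition}

In high dimension, a single coefficient vector applied to zero-imputed data can represent a different model in each center. A penalty small enough to learn a weak direction then lets every center fit its own noise along the strong one. Pooling zero-imputed data can thus fail to improve the local rate, even without shift.

\subsection{Minimax Rate under Covariate Shift}

Let $\mathcal C_p$ be the class of all $(\rho_k,\mathcal P_k)_{k\in[K]}$ such that $|Y|\le1$, $\E[Y\mid X,H]=\theta_\star^\top X$, and
\[
\rank\Sigma\le p,\qquad \max_j(\Sigma\Sigma^\dagger)_{jj}\le\frac{6p}{d},\qquad \|\Sigma\|\le1,\qquad\|\theta_\star\|^2\le d^5 .
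\]
The last two conditions only keep $L$ logarithmic. The nonzero eigenvalues of $\Sigma$ may be arbitrarily small.

\begin{theorem}\label{thm:minimax}
Grant Assumption~\ref{ass:bern}. Suppose that $d\ge2$, $p\ge C\log d$, $K\ge p/\tau$ and $\tau d\ge Cp\log^2(nd)$. Then
\[
c\min\Big(1,\frac{p}{\tau n}\Big)\le\inf_{\widehat f}\sup_{\mathcal C_p}\big\{\E R(\widehat f)-R^\circ(\theta_\star)\big\}\le C\log^4(nd)\min\Big(1,\frac{p}{\tau n}\Big),
\]
where the infimum is over all predictors, linear or not. The upper bound does not need the lower bounds on $p$ and $K$.
\end{theorem}

With complete data, \eqref{eq:complete} gives the rate $p/n$ on this class. The factor $1/\tau$ in Theorem~\ref{thm:main} is therefore a real cost of mismatch.

\subsection{Role of the Assumptions}

\noindent\textbf{The leverage threshold.} Fix $\tau\le1/2$. Let $Y$ be a uniform sign and let $X_j=Y$ for all $j$, with $d=\lfloor\log n/(4\tau)\rfloor$. Take $\lambda=d/n$ and $L=\lceil\log_2(1+n)\rceil$. The leverage scores are at most $1/d=O(\tau/L)$, and the right-hand side of Corollary~\ref{cor:red} is $1/n$ up to logarithms. Yet every predictor has risk at least $(1-\tau)^d\ge n^{-1/2}$, the probability that the test center records nothing. Hence the threshold $\nu\asymp\tau/(L\log N)$ cannot be raised by more than a factor of order $\log N$.

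\medskip\noindent\textbf{Randomness of the feature sets.} Suppose that $\mathcal P_k$ could depend on $\obs(k)$. Take $\tau=1/2$, a uniform sign $Y$, and $X_j=Y\ind\{j\notin\obs(k)\}$ in center $k$. For fixed $K$ and large $d$, with high probability every feature has many copies and some features equal $Y$. The centers nevertheless record only zeros. Some restriction on the dependence between feature sets and populations is thus necessary.

\medskip\noindent\textbf{Takeaway.} With Bernoulli feature sets and redundant features, mismatch costs a factor $1/\tau$ in sample size, up to logarithms, however numerous and however different the centers are.

\section{Discussion}

We have answered the question of collaborative gains under covariate and outcome shifts in the Bernoulli model with redundant features. The randomness of the feature sets replaces the homogeneity of the centers, and chained imputation replaces the knowledge of $\Sigma$.

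The results have three main limits. They hold on average over independent feature sets, and do not cover features that go missing in whole modalities. For features that are not redundant, Theorem~\ref{thm:main} charges a penalty and does not promise convergence to the best center-wise linear predictor. Finally, the constants and logarithms are large, and we have not evaluated the procedure numerically. It would be useful to analyze a version that reuses all recorded entries in every round and is trained once for all test points.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Unique variances}\label{app:u}

Throughout the appendices, $\Lambda=\diag(\Lambda_j)$ with $\Lambda_j=\lambda+u_j/\nu$, and $(e_j)$ is the canonical basis.

\begin{proof}[Proof of Proposition~\ref{prop:u}]
For a diagonal matrix $\Lambda'\succ0$, minimizing the quadratic gives
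\begin{equation}\label{eq:F}
\inf_\beta\big\{\|e_j-\beta\|_\Sigma^2+\|\beta\|_{\Lambda'}^2\big\}=\Lambda'_{j}\,[\Sigma(\Sigma+\Lambda')^{-1}]_{jj}.
\end{equation}
The right-hand side of \eqref{eq:u} is thus continuous in $u$. It is nondecreasing in $u$, and it is at most $\Sigma_{jj}$ (take $\beta=0$). Its iterates from $u=0$ increase, stay below every nonnegative solution, and converge to a solution.

The first iterate equals $\lambda[\Sigma(\Sigma+\lambda I)^{-1}]_{jj}\ge\Sigma_{jj}/(1+\|\Sigma\|/\lambda)$, which gives the lower bound. By \eqref{eq:F}, $\sum_ju_j/\Lambda_j=\Tr(\Sigma(\Sigma+\Lambda)^{-1})\le d_\lambda$.

Let $\mathcal J$ be redundant, and suppose that an iterate is at most $\lambda\nu$ on $\mathcal J$. The penalties on $\mathcal J$ are then at most $2\lambda$. Restrict $\beta$ to $\mathcal J$ and apply \eqref{eq:F} to $\Sigma_{\mathcal J}$ and $\lambda I$. This bounds the next iterate by $2\lambda\ell_j^{\mathcal J}\le\lambda\nu$ on $\mathcal J$. Induction concludes the proof.
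\end{proof}

\section{Proofs of Section~\ref{sec:itr}}\label{app:itr}

\textbf{Prior results.} We use two results of \citet[Remark~5.3 and Lemma~3.4]{tropp2012} on independent symmetric random matrices $U_i$. If they have size $d$ and satisfy $0\preceq U_i\preceq bI$ and $\sum_i\E U_i=I$, then
\begin{equation}\label{eq:chernoff}
\Pb\Big(\lambda_{\min}\big(\textstyle\sum_iU_i\big)\le1/2\Big)\le d\,e^{-1/(8b)} .
\end{equation}
If they are bounded, then
\begin{equation}\label{eq:lieb}
\E\Tr\exp\big(\textstyle\sum_iU_i\big)\le\Tr\exp\big(\sum_i\log\E e^{U_i}\big).
\end{equation}

We also use three elementary facts. First, $\df$ is nondecreasing, concave and subadditive on positive semidefinite matrices. It is bounded by the rank and by the trace, and $\df(FF^\top)=\df(F^\top F)$. Second, for $B\succ0$,
\begin{equation}\label{eq:var}
v^\top(B+\Phi\Phi^\top)^{-1}v=\min_\beta\big\{\|v-\Phi\beta\|_{B^{-1}}^2+\|\beta\|^2\big\}.
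\end{equation}
Third, if $I\preceq B\preceq\bar B$, then
\begin{equation}\label{eq:cost}
\Tr(B^{-1}-\bar B^{-1})\le\Tr\big(B(B^{-1}-\bar B^{-1})\big)=\Tr\big((\bar B-B)\bar B^{-1}\big).
\end{equation}
Block-diagonal matrices commute with every $J_k$, hence with $D_j$ and $D_j'$.

\subsection{Analysis of one round}

\begin{lemma}[Balancing]\label{lem:bal}
Let $B\succeq I$ be block-diagonal. Set $B^{(0)}=B$ and
\[
G^{(i)}=I+\Phi^\top(B^{(i)})^{-1}\Phi,\qquad B^{(i+1)}=B+\frac2\varepsilon\bd\big(\Phi(G^{(i)})^{-1}\Phi^\top\big).
\]
There is a first index $i\le\log_2\det G^{(0)}$ such that $G^{(i+1)}\succeq G^{(i)}/2$. The matrix $\bar B=B^{(i+1)}\succeq B$ satisfies \eqref{eq:bal}, and $\Tr(B^{-1}-\bar B^{-1})\le2\rank(\Phi)/\varepsilon$.
\end{lemma}

\begin{proof}
By induction, $B^{(i)}$ increases and $G^{(i)}$ decreases. Whenever the stopping condition fails, the determinant of $G^{(i)}$ is at least halved. This determinant is at least $1$, which bounds $i$.

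Let $\Phi_k$ and $B_k$ be the blocks of center $k$, and let $F=\sqrt{2/\varepsilon}\,\Phi_k(G^{(i)})^{-1/2}$. Then $\bar B_k=B_k+FF^\top$, so $F^\top\bar B_k^{-1}F\preceq I$. Therefore $\Phi_k^\top\bar B_k^{-1}\Phi_k\preceq\frac\varepsilon2G^{(i)}\preceq\varepsilon G^{(i+1)}$, which is \eqref{eq:bal}.

Since $\bar B$ is block-diagonal,
\[
\Tr\big((\bar B-B)\bar B^{-1}\big)=\frac2\varepsilon\Tr\big((G^{(i)})^{-1}\Phi^\top\bar B^{-1}\Phi\big)\le\frac2\varepsilon\rank\Phi,
\]
where we used $\Phi^\top\bar B^{-1}\Phi\preceq G^{(i+1)}\preceq G^{(i)}$. Apply \eqref{eq:cost}.
\end{proof}

\begin{lemma}[Regression from a random set of centers]\label{lem:reg}
Fix $a_j$, the blocks, and matrices $\Phi$ and $B=W^{-1}$ satisfying \eqref{eq:bal}. Let $\mathcal E_j$ be the event $\{G_j\succeq G/2\}$. Over the draw of $D_j$,
\[
\Pb(\mathcal E_j^c)\le\frac{d}{(LNd)^2},\qquad
\E\big[\ind_{\mathcal E_j}\|a_j-\widehat a_j\|_W^2\big]\le2\,a_j^\top(B+\Phi\Phi^\top)^{-1}a_j .
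\]
\end{lemma}

\begin{proof}
The matrix
\[
G^{-1/2}G_jG^{-1/2}=G^{-1}+\sum_k\frac{\xi_{kj}}{q}G^{-1/2}\Phi^\top J_kW\Phi G^{-1/2}
\]
has mean $I$. By \eqref{eq:bal}, the random summands have norm at most $\varepsilon/q=1/(16g)$. The matrix $G^{-1}$ can be split into deterministic summands with the same bound. Then \eqref{eq:chernoff} gives $\Pb(\mathcal E_j^c)\le de^{-2g}$.

Let $\psi(\beta)=\|a_j-\Phi\beta\|_W^2+\|\beta\|^2$, let $\beta_\ast$ be its minimizer, and let $r=a_j-\Phi\beta_\ast$. Then $\Phi^\top Wr=\beta_\ast$ and $\psi(\beta)=\psi(\beta_\ast)+\|\beta-\beta_\ast\|_G^2$. Write $\widehat a_j=\Phi\widehat\beta$, with $\widehat\beta=q^{-1}G_j^{-1}\Phi^\top WD_ja_j$. We have
\[
G_j(\widehat\beta-\beta_\ast)=q^{-1}\Phi^\top WD_jr-\beta_\ast=\sum_k\Big(\frac{\xi_{kj}}q-1\Big)\Phi^\top WJ_kr=:\zeta .
\]
On $\mathcal E_j$, $\|\widehat\beta-\beta_\ast\|_G^2\le2\|\zeta\|^2_{G_j^{-1}}\le4\|\zeta\|_{G^{-1}}^2$. The summands of $\zeta$ are independent and centered, so \eqref{eq:bal} yields
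\[
\E\|\zeta\|_{G^{-1}}^2\le\frac1q\sum_k\|\Phi^\top WJ_kr\|_{G^{-1}}^2\le\frac\varepsilon q\sum_k\|J_kr\|_W^2\le\frac\varepsilon q\psi(\beta_\ast).
\]
Thus $\E[\ind_{\mathcal E_j}\psi(\widehat\beta)]\le(1+\frac1{4g})\psi(\beta_\ast)\le2\psi(\beta_\ast)$. Conclude with \eqref{eq:var}.
\end{proof}

The next lemma gains a factor $q$ over the bound that the trace alone would give. This gain yields the optimal dependence on $\tau$.

\begin{lemma}[Few large singular values]\label{lem:spec}
Condition on everything that precedes Step~3 of a round $t<L$. Let $B_+$ be the matrix $B$ after Step~4, and let $\vartheta=\sum_j\|z_j\|_W^2/\pi_j$. Then
\[
\Tr(W-B_+^{-1})\le\frac{2\vartheta}\kappa,\qquad
\|(Z-\check Z)\beta\|_{B_+^{-1}}^2\le\kappa\|\beta\|_\Pi^2\ \text{ for all }\beta,\qquad
\E\rank\check Z\le1+\frac{2.4\,q}{\kappa}\E\vartheta .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:cost} and $B_+^{-1}\preceq W$. The second follows from the definition of $\check Z$.

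For the third, let $w_j=W^{1/2}z_j/\sqrt{\pi_j}$ and $T=\sum_jw_jw_j^\top$. The vectors $w_j$ are independent, $\|w_j\|\le1$, and $\Tr T=\vartheta$. The rank of $\check Z$ is the number of positive eigenvalues of $Z\Pi^{-1}Z^\top-\kappa B_+$. By congruence with $W^{1/2}$, it is the number of eigenvalues of $T-2\bd(T)$ larger than $\kappa$.

\emph{Step 1: the off-diagonal part has a small mean.} Fix $j$ and write $v=W^{1/2}z_j=\sum_k\xi'_{kj}v_k$. The vectors $v_k=q^{-1}J_kW^{1/2}(a_j-\widehat a_j)$ are fixed and supported on distinct blocks. We have
\[
w_jw_j^\top=\int_0^\infty e^{-s(\lambda_t+\|v\|^2)}\,vv^\top\,ds,\qquad e^{-s\|v\|^2}=\prod_ke^{-s\xi'_{kj}\|v_k\|^2}.
\]
Let $\E_s$ be the expectation under the law with density proportional to $e^{-s\|v\|^2}$. Under this law the $\xi'_{kj}$ remain independent, with means $q_k(s)\le q$. With $b_s=\sum_kq_k(s)v_k$, this gives
\[
\E_s\big[vv^\top-\bd(vv^\top)\big]=b_sb_s^\top-\bd(b_sb_s^\top)\preceq b_sb_s^\top,\qquad\|b_s\|^2\le q\,\E_s\|v\|^2 .
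\]
Multiply by $\E e^{-s(\lambda_t+\|v\|^2)}$ and integrate in $s$. We obtain a deterministic $Q_j\succeq0$ such that
\[
\E\big[w_jw_j^\top-\bd(w_jw_j^\top)\big]\preceq Q_j,\qquad\Tr Q_j\le q\,\E\|w_j\|^2 .
\]

\emph{Step 2: exponential moment.} Let $U_j=(w_jw_j^\top-2\bd(w_jw_j^\top))/10$. Both $w_jw_j^\top$ and $\bd(w_jw_j^\top)$ lie between $0$ and $I$. Hence $\|U_j\|\le1$ and $U_j^2\preceq0.02\,w_jw_j^\top+0.08\bd(w_jw_j^\top)$. Consequently
\[
e^{U_j}\preceq I+U_j+U_j^2\preceq I+0.12\big(w_jw_j^\top-\bd(w_jw_j^\top)\big),
\]
and $\log\E e^{U_j}\preceq\E e^{U_j}-I\preceq0.12\,Q_j$. Set $Q=\sum_jQ_j$ and $U=\sum_jU_j-0.12\,Q$. Applying \eqref{eq:lieb}, with $-0.12\,Q$ as one more summand, gives $\E\Tr e^U\le N$.

\emph{Step 3: counting.} We have $T-2\bd(T)=10U+1.2Q$. By Weyl's inequality, its number of eigenvalues above $\kappa$ is at most the total number of eigenvalues of $10U$ and of $1.2Q$ above $\kappa/2$. This is at most $e^{-\kappa/20}\Tr e^U+2.4\Tr(Q)/\kappa$. Take expectations and use $e^{-\kappa/20}=1/N$.
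\end{proof}

\subsection{The error recursion}

Let $(B_t,\Phi_t)$ be the state at the start of round $t$. Let $W_t$ be the matrix $W$ of that round, and let $z_{tj}$ be its corrections. Then $B_{t+1}^{-1}\preceq W_t\preceq B_t^{-1}\preceq I$. Let $\ind_t$ indicate that the procedure has not stopped in rounds $1,\dots,t$, with $\ind_0=1$. By Lemma~\ref{lem:reg} and a union bound over the $Ld$ pairs $(t,j)$,
\begin{equation}\label{eq:stop}
\Pb(\ind_L=0)\le1/N .
\end{equation}
Expectations are now over all sources of randomness. Define
\[
S_t=\E\big[\ind_{t-1}A^\top(B_t+\Phi_t\Phi_t^\top)^{-1}A\big]\preceq\Sigma,\qquad x_{tj}=\E\big[\ind_t\|z_{tj}\|_{W_t}^2\big].
\]

Condition on all $N$ complete observations and on the draws that precede Step~3 of round $t$. These determine $\ind_t$, $W_t$ and $\widehat A$. The vectors $J_k(\widehat a_j+z_{tj}-a_j)$, indexed by $(k,j)$, are then independent and centered. The variance of each, in the norm $\|\cdot\|_{W_t}$, is at most the second moment of $J_kz_{tj}$. We call this property \emph{conditional unbiasedness}. It implies, for deterministic $\beta$,
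\begin{equation}\label{eq:unb}
\E\big[\ind_t\|(\widehat A+Z-A)\beta\|_{W_t}^2\big]\le\sum_jx_{tj}\beta_j^2 .
\end{equation}

\begin{lemma}[Error recursion]\label{lem:rec}
Let $c_t=2^{L-t}$. For all $t\in[L]$ and $j\in[d]$,
\begin{equation}\label{eq:x}
(S_t)_{jj}\le2c_tu_j,\qquad x_{tj}\le\frac{4c_tu_j}{q}=\lambda_t\,\frac{\Lambda_j-\lambda}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Averaging over $D_j'$ and then using Lemma~\ref{lem:reg} gives
\[
x_{tj}=q^{-1}\E\big[\ind_t\|a_j-\widehat a_j\|_{W_t}^2\big]\le2(S_t)_{jj}/q .
\]
The first inequality in \eqref{eq:x} therefore implies the second. The equality follows from $u_j=\nu(\Lambda_j-\lambda)$ and $4\nu/q=1/(6\kappa)$.

We prove the first inequality by induction. For $t=1$, Proposition~\ref{prop:u} gives $(S_1)_{jj}=\Sigma_{jj}\le2^Lu_j$. Suppose that \eqref{eq:x} holds at some $t<L$, and fix $\beta\in\R^d$. Apply \eqref{eq:var} to $v=A\beta$ with the trial vector $\sqrt{\kappa\lambda_t}\,\beta$, and then use Lemma~\ref{lem:spec}:
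\begin{align*}
\beta^\top A^\top(B_{t+1}+\Phi_{t+1}\Phi_{t+1}^\top)^{-1}A\beta
&\le\|(A-\widehat A-\check Z)\beta\|_{B_{t+1}^{-1}}^2+\kappa\lambda_t\|\beta\|^2\\
&\le2\|(A-\widehat A-Z)\beta\|_{W_t}^2+2\kappa\|\beta\|_\Pi^2+\kappa\lambda_t\|\beta\|^2 .
\end{align*}
Multiply by $\ind_t$ and take expectations. By \eqref{eq:unb}, $\kappa\ge2$ and \eqref{eq:x},
\[
\beta^\top S_{t+1}\beta\le3\kappa\sum_j(\lambda_t+x_{tj})\beta_j^2\le\frac{3\kappa\lambda_t}{\lambda}\|\beta\|_\Lambda^2=c_{t+1}\|\beta\|_\Lambda^2 .
\]
Thus $S_{t+1}$ is dominated both by $\Sigma$ and by $c_{t+1}\Lambda$. Writing $e_j=(e_j-\beta)+\beta$ and using $c_{t+1}\ge1$, we get
\[
(S_{t+1})_{jj}\le2c_{t+1}\inf_\beta\big\{\|e_j-\beta\|_\Sigma^2+\|\beta\|_\Lambda^2\big\}=2c_{t+1}u_j,
\]
where the last equality is \eqref{eq:u}.
\end{proof}

\begin{lemma}[Degrees of freedom]\label{lem:df}
With $W=W_L$,
\[
\E\Big[\ind_L\Big(\Tr(I-W)+\df\big(W^{1/2}\widetilde A\widetilde A^\top W^{1/2}/\lambda\big)\Big)\Big]\le\frac{CL^3g\,(1+d_\lambda)}{\tau}.
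\]
\end{lemma}

\begin{proof}
Let $\vartheta_t=\sum_j\|z_{tj}\|_{W_t}^2/(\lambda_t+\|z_{tj}\|_{W_t}^2)$. Jensen's inequality, \eqref{eq:x} and Proposition~\ref{prop:u} give
\begin{equation}\label{eq:theta}
\E[\ind_t\vartheta_t]\le\sum_j\frac{x_{tj}}{\lambda_t+x_{tj}}\le\sum_j\frac{\Lambda_j-\lambda}{\Lambda_j}\le\frac{d_\lambda}{\nu}=\frac{24\kappa d_\lambda}{q}.
\end{equation}
The columns of $\widehat A$ lie in the range of $\Phi_t$, so $\rank\Phi_{t+1}\le\rank\Phi_t+\rank\check Z$. Lemma~\ref{lem:spec} and \eqref{eq:theta} then yield
\begin{equation}\label{eq:rank}
\E[\ind_{t-1}\rank\Phi_t]\le(t-1)(1+58d_\lambda).
\end{equation}
Since $B_1=I$, we have $I-W_L=\sum_{t\le L}(B_t^{-1}-W_t)+\sum_{t<L}(W_t-B_{t+1}^{-1})$. Lemmas~\ref{lem:bal} and~\ref{lem:spec}, with \eqref{eq:theta} and \eqref{eq:rank}, give
\[
\E[\ind_L\Tr(I-W_L)]\le\frac{L^2(1+58d_\lambda)}{\varepsilon}+\frac{48Ld_\lambda}{q}.
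\]
Next, $\widetilde A\widetilde A^\top\preceq2\widehat A\widehat A^\top+2\sum_jz_{Lj}z_{Lj}^\top$ and $\lambda\ge\lambda_L$. By subadditivity,
\[
\df\big(W^{1/2}\widetilde A\widetilde A^\top W^{1/2}/\lambda\big)\le\rank\Phi_L+2\vartheta_L .
\]
Apply \eqref{eq:theta} and \eqref{eq:rank} again, and substitute $1/q=2L/\tau$, $1/\varepsilon=32Lg/\tau$ and $\kappa\le20g$.
\end{proof}

\subsection{Risk bounds}

\begin{lemma}[Leave-one-out]\label{lem:loo}
Let $y=(Y_1,\dots,Y_N)^\top/\sqrt N$. Then
\[
\E R(\widehat f_{\lambda,\mu})\le\E[\ind_L\,y^\top\Omega y]+\frac{8m^2}{N}\E[\ind_L\Tr(I-\Omega)]+\frac{m^2}N .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stop}, stopping contributes at most $m^2/N$. If the procedure does not stop, then $0\prec\Omega\preceq I$. For $i\in[N]$, let
\[
\Delta_i=Y_i-T_m\Big(-\sum_{l\ne i}\frac{\Omega_{il}}{\Omega_{ii}}Y_l\Big),
\]
so that $\Delta_N$ is the test error. Permuting the observations permutes the rows and columns of $\Omega$ and leaves $\ind_L$ unchanged. Hence $\E[\ind_L\Delta_i^2]$ does not depend on $i$.

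Since $|Y_i|\le m$, we have $|\Delta_i|\le2m$ and $\Omega_{ii}|\Delta_i|\le\sqrt N|(\Omega y)_i|$. Therefore
\[
\Delta_i^2=\Omega_{ii}^2\Delta_i^2+(1-\Omega_{ii}^2)\Delta_i^2\le N(\Omega y)_i^2+8m^2(1-\Omega_{ii}).
\]
Average over $i$ and use $\Omega^2\preceq\Omega$.
\end{proof}

Write $W=W_L$. For any $F\succeq0$, the bound $W\preceq I$ gives $\Tr(W-(W^{-1}+F)^{-1})\le\df(W^{1/2}FW^{1/2})$. By subadditivity,
\begin{equation}\label{eq:trace}
\Tr(I-\Omega)\le\Tr(I-W)+\df\big(W^{1/2}\widetilde A\widetilde A^\top W^{1/2}/\lambda\big)+\sum_k\df\big(\widetilde A^\top J_kW\widetilde A/\mu\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:red}]
Here $\mu=\infty$. Fix $\theta$. By \eqref{eq:var}, conditional unbiasedness and $W\preceq I$,
\[
\E[\ind_L\,y^\top\Omega y]\le\E\big[\ind_L\|y-\widetilde A\theta\|_W^2\big]+\lambda\|\theta\|^2\le\E\|y-A\theta\|^2+\sum_jx_{Lj}\theta_j^2+\lambda\|\theta\|^2 .
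\]
We have $\E\|y-A\theta\|^2=R^\circ(\theta)$, and Lemma~\ref{lem:rec} gives $x_{Lj}\le4u_j/q=8Lu_j/\tau$. The theorem follows from Lemma~\ref{lem:loo}, \eqref{eq:trace} and Lemma~\ref{lem:df}.

On a redundant set, Proposition~\ref{prop:u} gives $8Lu_j/\tau\le4\lambda\nu/q=\lambda/(6\kappa)\le\lambda/2$. This proves the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pers}]
Let $x_j^{(k)}=\E[\ind_L\|J_kz_{Lj}\|_W^2]$, so that $\sum_kx_j^{(k)}=x_{Lj}\le\lambda/2$. Apply \eqref{eq:var} with the regressors $\widetilde A/\sqrt\lambda$ and $J_k\widetilde A/\sqrt\mu$ for $k\in[K]$. This gives
\[
y^\top\Omega y\le\sum_k\big\|J_k\big(y-\widetilde A(\theta+\delta_k)\big)\big\|_W^2+\lambda\|\theta\|^2+\mu\sum_k\|\delta_k\|^2 .
\]
By conditional unbiasedness, the first sum, multiplied by $\ind_L$, has expectation at most
\[
\sum_k\rho_kR_k^\circ(\theta+\delta_k)+\sum_{k,j}x_j^{(k)}(\theta_j+\delta_{kj})^2\le\sum_k\rho_kR_k^\circ(\theta+\delta_k)+\lambda\|\theta\|^2+\lambda\sum_k\|\delta_k\|^2 .
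\]
For the same reason, $\E[\ind_L\widetilde A^\top J_kW\widetilde A]\preceq\rho_k\Sigma^{(k)}+\diag(x_j^{(k)})_{j\in[d]}$. By concavity and subadditivity, the last sum in \eqref{eq:trace}, multiplied by $\ind_L$, has expectation at most
\[
\sum_k\df(\rho_k\Sigma^{(k)}/\mu)+\frac1\mu\sum_jx_{Lj}\le\sum_k\df(\rho_k\Sigma^{(k)}/\mu)+\frac{8d_\lambda}{q}.
\]
The last step uses $\mu\ge\lambda$ and $\sum_ju_j\le2\lambda d_\lambda$, from Proposition~\ref{prop:u}. Conclude with Lemmas~\ref{lem:df} and~\ref{lem:loo}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fed}]
Let $O$ be a block-diagonal orthogonal matrix that fixes the test coordinate, and replace $(A,y)$ by $(OA,Oy)$. In every step, $\Phi$, $\widehat A$, $Z$ and $\check Z$ are multiplied on the left by $O$, while $B$ and $\Omega$ are conjugated by $O$. The prediction is unchanged. The procedure reads only recorded entries, and two local samples with the same size and the same second moments differ by an orthogonal transformation of their rows. This proves the first claim.

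For the second, Steps~2--4 take $O(d)$ matrix operations per round, so it remains to bound the length of Step~1. If the procedure has not stopped, then in the notation of Lemma~\ref{lem:reg},
\[
\|\widehat a_j\|_W^2\le\|\widehat\beta\|_G^2\le2\|\widehat\beta\|_{G_j}^2\le2\|a_j\|^2/q,\qquad\text{hence}\qquad\|z_j\|_W^2\le6\|a_j\|^2/q^3 .
\]
Moreover, $B_{t+1}^{-1/2}\check Z$ is an orthogonal projection of $B_{t+1}^{-1/2}Z$, and $\kappa\lambda_t\ge\lambda/6$. Thus $\Tr(\Phi_{t+1}^\top B_{t+1}^{-1}\Phi_{t+1})\le C\|A\|_F^2/(q^3\lambda)$. By Lemma~\ref{lem:bal}, Step~1 takes at most $1+d\log_2(1+C\|A\|_F^2/(q^3\lambda))$ iterations.
\end{proof}

\section{Proofs of Section~\ref{sec:comp}}\label{app:comp}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $U,V,\xi$ be independent uniform signs. With $s_j=(-1)^j$ and $\eta=1/(300n^2)$, set
\[
X_j=U+\eta s_jV,\qquad Y=V+\xi .
\]
Then $\theta_\star=s/(\eta d)$ satisfies $\theta_\star^\top X=V$.

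\emph{Upper bound.} We have $\|\Sigma\|=d$, $d_\lambda\le2$ and $\|\theta_\star\|^2=1/(\eta^2d)$. Take $\lambda=\eta^2d/n$ and $L=\lceil\log_2(1+n/\eta^2)\rceil=O(\log n)$. Every feature occurs in $d/2$ copies, so $[d]$ is redundant when $d\ge C\log^2n$. Corollary~\ref{cor:red} gives (ii).

\emph{Lower bound for naive imputation.} Let $M\in\{0,1\}^{K\times d}$ encode the feature sets. We have $\E[MM^\top]\succeq(d/4)I$, and each entry of $MM^\top$ has variance at most $d/4$. By Markov's inequality for the squared Frobenius norm, $MM^\top\succeq(d/8)I$ with probability at least $1-16K^2/d\ge3/4$. Fix such an $M$.

Let $\widehat\theta$ minimize $\frac1n\sum_i(Y_i-\theta^\top\widetilde X_i)^2+\lambda'\|\theta\|^2$ for some $\lambda'\ge0$, where $\widetilde X_i$ is zero-imputed. Let $r_i$ be its residuals. Comparison with $\theta=0$ gives $\lambda'\|\widehat\theta\|^2\le4$ and $\frac1n\sum_ir_i^2\le4$. Before truncation, the prediction in center $k$ is $\alpha_kU+\beta_kV$, where $|\beta_k|\le\eta\sqrt d\,\|\widehat\theta\|$. Let $\bar\xi_k$ be the average of $\xi_iU_i$ over the $n_k$ observations of center $k$, with $\bar\xi_k=0$ if $n_k=0$. We claim that
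\begin{equation}\label{eq:claim}
|\alpha_k|+|1-\beta_k|\ge|\bar\xi_k|/2-30n\eta .
\end{equation}

If $\lambda'\ge16\eta^2d$, then $|\beta_k|\le1/2$, and \eqref{eq:claim} holds because $|\bar\xi_k|\le1$. Otherwise, write the normal equations as $\lambda'\widehat\theta=M^\top w+v$, where $w_k=\frac1n\sum_{i:H_i=k}r_iU_i$ and $\|v\|\le2\eta\sqrt d$. Since $\|\lambda'\widehat\theta\|\le2\sqrt{\lambda'}\le8\eta\sqrt d$, we get $\|w\|\le10\sqrt8\,\eta\le30\eta$. For $n_k\ge1$,
\[
\frac{n}{n_k}w_k=\bar\xi_k-\alpha_k+(1-\beta_k)\frac1{n_k}\sum_{i:H_i=k}U_iV_i,
\]
which proves \eqref{eq:claim}.

At a test point of center $k$, the error $|\alpha_kU+\beta_kV-V|$ equals $|\alpha_k|+|1-\beta_k|$ with probability at least $1/2$. After truncation at $2$, it is at least the minimum of this value and $1$. Using $(a-b)_+^2\ge a^2/2-b^2$, the excess risk in center $k$ is at least $\bar\xi_k^2/16-450n^2\eta^2$. By the Cauchy--Schwarz inequality and $K\le n$,
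\[
\E\bar\xi_k^2=\E\Big[\frac{\ind\{n_k>0\}}{n_k}\Big]\ge\frac{\Pb(n_k>0)^2}{\E n_k}\ge\frac{K}{3n}.
\]
The excess risk is nonnegative for every $M$, so its expectation is at least $\frac34\big(\frac K{48n}-\frac1{200n^2}\big)\ge\frac K{100n}$.

\emph{Lower bound for local learning.} Apply the same argument to center $k$ alone. Replace $M$ by its $k$th row, whose squared norm is at least $d/8$, and average over its $n_k$ observations. This gives \eqref{eq:claim} again, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} Take $\lambda=1/(nd^5)$ and $L=\lceil\log_2(1+nd^5)\rceil$. The leverage scores are at most $6p/d\le\nu/2$, and $d_\lambda\le p$. Corollary~\ref{cor:red} bounds the excess risk by $Cp\log^4(nd)/(\tau n)$. The zero predictor has excess risk at most $1$.

For the lower bound, we hide one free parameter per center in a direction that no single feature can reveal. The hypotheses let us assume that $p$ and $d/p$ exceed any fixed constant.

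\emph{Step 1: a prior.} Let $p'=p-1$ and $K_0=\lfloor p'/(8\tau)\rfloor$, so that $p/(32\tau)\le K_0\le K$. Put weight $1/K_0$ on each of the first $K_0$ centers, and let $\delta^2=\min(1,K_0/n)/6$. Draw independently standard Gaussian vectors $\phi_k,\gamma_j\in\R^{p'}$ and uniform signs $\sigma_k$. In center $k$, let $X$ be the deterministic vector with entries
\[
X_j=d^{-3/2}\big(\phi_k^\top\gamma_j+\delta\sigma_k/d\big),
\]
and let $Y\in\{-1,1\}$ have mean $\delta\sigma_k$. This prior is independent of the feature sets.

Let $\Gamma\in\R^{p\times d}$ have columns $(\gamma_j,1)$, and let $\mathcal G$ be the event
\[
\Gamma\Gamma^\top\succeq\frac d2I,\qquad\max_j\|\gamma_j\|^2\le3p',\qquad\frac1{K_0}\sum_k\|\phi_k\|^2\le3p' .
\]
The columns of $\Gamma$ are independent, isotropic and sub-Gaussian. Its smallest singular value is therefore at least $\sqrt d-C\sqrt p-t$ with probability at least $1-2e^{-ct^2}$ \citep[Theorem~5.39]{vershynin2012}. Together with chi-square tail bounds and $p\ge C\log d$, this gives $\Pb(\mathcal G)\ge0.99$.

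On $\mathcal G$, the problem belongs to $\mathcal C_p$. Indeed, the range of $\Sigma$ lies in the row space of $\Gamma$, so $\rank\Sigma\le p$ and $(\Sigma\Sigma^\dagger)_{jj}\le\frac2d(1+\|\gamma_j\|^2)\le6p/d$. Also $\Tr\Sigma\le9p^2/d^2\le1$. Finally, $\theta_\star=d^{5/2}\Gamma^\top(\Gamma\Gamma^\top)^{-1}e_p$ satisfies $\theta_\star^\top X=\delta\sigma_k$ in center $k$, and $\|\theta_\star\|^2\le2d^4\le d^5$.

\emph{Step 2: the covariates hide the signs.} Reveal to the learner all the $\phi_k$ and the recorded covariates of every center. Let $\Pb$ be the joint law of the signs and of the learner's information, without conditioning on $\mathcal G$. Let $\mathbb Q$ be the same law with the term $\delta\sigma_k/d$ removed from the covariates and the outcomes unchanged.

Let $\mathcal S_j$ be the set of centers in $[K_0]$ that record feature $j$. Its mean size is at most $p'/8$. Hence $\max_j|\mathcal S_j|\le p'/2$ except with probability $d(e/4)^{p'/2}\le0.01$. Fix such feature sets, and let $F_j$ have rows $\phi_k^\top$ for $k\in\mathcal S_j$.

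Given $(\phi_k)$ and $\sigma$, the recorded columns are independent Gaussian vectors. Up to the factor $d^{-3/2}$, column $j$ has covariance $F_jF_j^\top$, with mean $\delta\sigma_{\mathcal S_j}/d$ under $\Pb$ and mean zero under $\mathbb Q$. The inverse Wishart formula gives $\E[(F_jF_j^\top)^{-1}]=I/(p'-|\mathcal S_j|-1)$. The Kullback--Leibler divergence given the feature sets is therefore
\[
\sum_j\frac{\delta^2}{2d^2}\cdot\frac{|\mathcal S_j|}{p'-|\mathcal S_j|-1}\le\frac1d .
\]
By Pinsker's inequality, the total variation distance between $\Pb$ and $\mathbb Q$ is at most $0.01+(2d)^{-1/2}\le0.02$.

\emph{Step 3: the outcomes hide the signs.} Under $\mathbb Q$, only the pairs $(H_i,Y_i)$ carry information on $\sigma$. Flipping one sign changes their law by a Kullback--Leibler divergence
\[
\frac n{K_0}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{K_0}\le\frac12 .
\]
By Pinsker's inequality, every estimator of $\sigma_k$ errs with $\mathbb Q$-probability at least $1/4$.

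Let $\widehat\sigma_k$ be the sign of the prediction of $\widehat f$ in center $k$. Steps~1 and~2 show that, under the original model, the event $\{\widehat\sigma_k\ne\sigma_k\}\cap\mathcal G$ has probability at least $1/4-0.03\ge1/5$. A wrong sign costs at least $\delta^2$ in that center. Averaging over $k$ and over the prior, the supremum of the excess risk over $\mathcal C_p$ is at least $\delta^2/5\ge c\min(1,p/(\tau n))$.
\end{proof}

\end{document}
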